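\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,float,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathsf N}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Optimal Geometric Factor, up to Logarithms, in One-Point Gradient-Free Methods for Non-Smooth Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Optimal Geometric Factor under One-Point Feedback}
\institute{}
\maketitle

\begin{abstract}
We consider convex-concave problems $\min_x\max_y\varphi(x,y)$ on a product of convex bodies in $\R^n$. The function is $M$-Lipschitz in an arbitrary norm invariant under $y\mapsto-y$. Its values are observed with independent additive noise of variance $\sigma^2$, and queries may leave the feasible set slightly. Known estimates for $\ell_p$ setups have the form $n^{1+2/q}\varepsilon^{-4}$, where $1/p+1/q=1$. We find the best factor in front of $\varepsilon^{-4}$ in every geometry, up to logarithms of $n$. Let $H(r)$ be the metric entropy of the feasible set and let $\HH=\sup_r rH(r)$. Then $\tilde{\mathcal O}(\sigma^2M^2\HH^2\varepsilon^{-4})$ calls give expected duality gap $\varepsilon\le\sigma$. A matching lower bound holds for all methods on an interval of accuracies determined by the geometry. Consequently, a polynomially small gap can be reached with polynomially fewer than $n^2$ calls exactly when the entropy at some polynomially small scale is polynomially smaller than $n$. For Euclidean-Lipschitz functions on $\ell_p$ balls with $1\le p<2$, we show that the complexity in high dimension is $n\varepsilon^{-4/(2-p)}$, up to one logarithm.
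\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{problem}
\min_{x\in\X}\max_{y\in\Y}\varphi(x,y)
\end{equation}
with a non-smooth convex-concave function of $n$ variables. The oracle returns noisy values of $\varphi$, and each call has fresh noise. This is called one-point feedback. The noise does not cancel in a finite difference, so the size and the shape of the perturbation decide how much a call reveals.

Beznosikov, Novitskii and Gasnikov \cite{BNG} solve \eqref{problem} by Mirror Descent with perturbations on a Euclidean sphere. For Euclidean-Lipschitz functions in the $\ell_p$ setup they need $\tilde{\mathcal O}(n^{1+2/q}\varepsilon^{-4})$ calls. The factor is $n^2$ on the Euclidean ball and $n$ on the simplex. It also agrees with the estimate known for minimization. These observations concern one method. We ask which property of the feasible set and the norm determines this factor for the \emph{best} method.

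\subsection{Related works}

\textbf{Estimates of order $\varepsilon^{-4}$.}
For minimization, random smoothing gives $n^2\varepsilon^{-4}$ on the ball \cite{FKM} and $n^{1+2/q}\varepsilon^{-4}$ in $\ell_p$ setups \cite{G17}. The saddle-point version is in \cite{BNG}; for two-point feedback see \cite{DTTG}. Obozov, Dvinskikh and Gasnikov \cite{ODG} obtain $\mathcal O(n^2\varepsilon^{-4})$ for minimizing a bounded function on any convex body.

\textbf{Lower bounds and high accuracy.}
On the ball, Shamir \cite{Sh} proved a lower bound of order $n^2\varepsilon^{-2}$. Rajaraman and Han \cite{RH} raised it to $\min\{n^2\varepsilon^{-4},n^{5/2}\varepsilon^{-2}\}$. In \cite{ODG} this is extended to every convex body when the norm is generated by the body itself. The same paper minimizes with $\tilde{\mathcal O}(n^{2+1/\sqrt2}\varepsilon^{-2})$ calls. For adversarial losses, regret $\tilde{\mathcal O}(n^{3/2}\sqrt N)$ is obtained in \cite{BJLR}.

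\textbf{A norm that does not fit the set.}
For highly smooth functions on the $\ell_1$ ball the complexity is nearly linear in $n$ \cite{L}. In \cite[Section 6]{ODG} it is left open which pairs of a set and a norm admit fewer than $n^2$ calls for non-smooth functions. With full information, the analogous question about the best constant in the rate of Mirror Descent was studied in \cite{SST}.

\subsection{Our contribution}

Let $H(r)$ be the logarithm of the number of balls of radius $r$ needed to cover $\X\times\Y$. The balls are taken in the norm in which $\varphi$ is Lipschitz. We show that the best factor is $\HH^2$, where
\[
\HH=\sup_{r>0}\,rH(r).
\]
All results below assume independent additive noise and a norm invariant under $y\mapsto-y$.

\textbf{Every geometry} (Theorem \ref{th:main}). Up to powers of $\ln n$, a budget of $\sigma^2M^2\HH^2\varepsilon^{-4}$ calls suffices for all $\varepsilon\le\sigma$. It is also necessary on an interval of accuracies. The ratio of the endpoints of this interval is at least $(\HH/\Omega)^{1/4}$, up to logarithms, where $\Omega$ is the diameter of the set. The hard functions depend on the variable of one player only. Hence the best factor for \eqref{problem} equals, up to logarithms, that for minimization over the harder of the two sets.

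\textbf{When fewer than $n^2$ calls suffice} (Corollaries \ref{cor:poly} and \ref{cor:fixed}). The criterion is that the entropy be sublinear in $n$. For arbitrary norms we prove this for polynomial savings. For the Euclidean norm we also prove it for $o(n^2)$ calls at fixed accuracy.

\textbf{The $\ell_p$ setup} (Theorem \ref{th:lp}). For $1\le p<2$ we find the complexity up to one logarithm for $n^{1/4-1/p}\lesssim\varepsilon\lesssim\min\{1,\sigma\}$. In this range the estimate of \cite{BNG} is optimal for $p=1$. For $1<p<2$ it can be improved in high dimension, where the correct dependence on $n$ is linear.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccccc}
\textbf{Set}&\textbf{Norm}&\textbf{Prob.}&\textbf{Upper bound}&\textbf{Matching lower bound}\\\hline
$\ell_2$ ball&$\ell_2$&Min&$n^2\varepsilon^{-4}$ \cite{FKM}&$\varepsilon\gtrsim n^{-1/4}$ \cite{RH}\\
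any&its own&Min&$n^2\varepsilon^{-4}$ \cite{ODG}&$\varepsilon\gtrsim n^{-1/4}$ \cite{ODG}\\
$\ell_p$ ball&$\ell_2$&SP&$n^{1+2/q}\varepsilon^{-4}$ \cite{BNG}&--\\\hline
any&any&SP&$\HH^2\varepsilon^{-4}$&on an interval, Theorem \ref{th:main}\\
$\ell_p$ ball, $p<2$&$\ell_2$&SP&$\min\{n^{1+2/q}\varepsilon^{-4},n\varepsilon^{-\frac4{2-p}}\}$&$\varepsilon\gtrsim n^{\frac14-\frac1p}$, Theorem \ref{th:lp}\\\hline
\end{tabular}
\caption{One-point oracle complexity of non-smooth minimization (Min) and saddle-point (SP) problems for $M=\sigma=1$, without logarithms. The last two rows are proved here.}
\end{table}

There are three limitations. First, as in \cite{BNG}, our method queries a small neighbourhood of the feasible set. Only feasible queries are allowed in \cite{ODG}, and only our lower bounds carry over to that restriction. Second, for a general geometry we do not determine the complexity at accuracies outside the interval. Third, we count oracle calls and not arithmetic operations.

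\section{Preliminaries}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $B_2^k$ for its unit ball in $\R^k$. The norm $\|\cdot\|$ has unit ball $B$ and dual norm $\|\cdot\|_*$. A convex body is a compact convex set with nonempty interior. For a convex set $K$, $h_K$ is its support function and $\|\cdot\|_K$ is its gauge. The letter $G$ denotes a standard Gaussian vector. The constants $c,C>0$ are absolute and may change between lines.

\begin{definition}[Entropy]
For a compact set $K$, let $e^{H_K(r)}$ be the least number of translates of $rB$ that cover $K$. Put $\HH(K)=\sup_{r>0}rH_K(r)$.
\end{definition}

\begin{definition}[Cost of a perturbation]
For an invertible matrix $A$ put
\[
\Lambda_A(K)=\E\|AG\|\cdot\E h_K(A^{-T}G),\qquad \Lambda(K)=\inf_A\Lambda_A(K).
\]
\end{definition}

The first factor controls the smoothing error. The second measures the effect of the noise on linear optimization over $K$. The product does not change when $A$ is scaled. For a convex body it tends to infinity with the condition number of $A$, so the infimum is attained.

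\subsection{Settings and assumptions}

Let $z=(x,y)$, $\Z=\X\times\Y$ and $n=n_x+n_y$. The symbols $H$, $\HH$, $\Lambda$ refer to $\Z$ when no set is indicated.

\begin{assumption}[Geometry]
The sets $\X\subset\R^{n_x}$ and $\Y\subset\R^{n_y}$ are convex bodies, $\|(x,y)\|=\|(x,-y)\|$, and $\Z$ has diameter $\Omega$ in this norm.
\end{assumption}

We put $\|x\|=\|(x,0)\|$ and $\|y\|=\|(0,y)\|$. Both are at most $\|(x,y)\|$. A set of lower dimension, such as the simplex, is treated in its affine hull.

\begin{assumption}[Function]
The function $\varphi$ is convex in $x$, concave in $y$ and $M$-Lipschitz in $\|\cdot\|$ on $\R^n$.
\end{assumption}

The upper bounds use this assumption only on $\Z+\frac{\varepsilon}{8M}B$ and query only there. The lower bounds allow queries anywhere.

\begin{assumption}[Noise]
A call at $z$ returns $\tilde\varphi(z,\xi)=\varphi(z)+\xi+\delta(z)$. Here $|\delta|\le\Delta$, $\E\xi=0$ and $\E\xi^2\le\sigma^2$. The variables $\xi$ are independent of one another and of the randomness of the method.
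\end{assumption}

These assumptions are in force throughout. The error of a point $z\in\Z$ is
\[
\varepsilon_{sad}(z)=\max_{y'\in\Y}\varphi(x,y')-\min_{x'\in\X}\varphi(x',y).
\]
Let $\NN(\varepsilon)$ be the least number of calls with which some adaptive randomized method achieves $\E\varepsilon_{sad}\le\varepsilon$ for every admissible function and noise with $\Delta=0$. All our lower bounds use Gaussian noise.

\section{Theoretical results}

The proofs are collected in the appendices.

\subsection{Upper bound}\label{s:up}

\textbf{Perturbation adapted to the geometry.}
Fix $A$ and scale it so that $\E\|AG\|=1/4$. Put $\nu(u)=\|Au\|$. Let $\mu$ be the distribution with density proportional to $(1-\nu(u))_+^2e^{-|u|^2/2}$. The negative gradient of its log-density is
\[
s(u)=u+\frac{2\nabla\nu(u)}{1-\nu(u)}.
\]
Let $J=\mathrm{diag}(I_{n_x},-I_{n_y})$ and $T=JA^{-T}$. For $u\sim\mu$ we use the estimator
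\begin{equation}\label{est}
g(z,u,\xi^\pm)=\frac{\tilde\varphi(z+\tau Au,\xi^+)-\tilde\varphi(z-\tau Au,\xi^-)}{2\tau}\,Ts(u).
\end{equation}

\textbf{Prox-function adapted to the noise.}
We use the convex conjugate of
\[
\Phi(\theta)=\E h_\Z(\theta+TG).
\]
Such potentials come from the analysis of Follow the Perturbed Leader \cite{ALST}. The point $\nabla\Phi(\theta)$ is an average of maximizers of linear functions over $\Z$, so it lies in $\Z$.

\begin{algorithm}[H]
\caption{Mirror Descent with adapted perturbations}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $A$, $N$, $\gamma$, $\tau$. Set $\theta_1=0$.
\For{$t=1,\dots,N$}
\State Set $z_t=\nabla\Phi(\theta_t)$ and draw $u_t\sim\mu$.
\State Set $g_t=g(z_t,u_t,\xi_t^\pm)$ and $\theta_{t+1}=\theta_t-\gamma g_t$.
\EndFor
\State \textbf{Output:} $\bar z_N=\frac1N\sum_{t=1}^Nz_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:up}
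Let $M_{all}=M+(\sigma+\Delta)/\tau$ and $\gamma=1/(4M_{all}\sqrt N)$. Then Algorithm \ref{alg} satisfies
\[
\E\varepsilon_{sad}(\bar z_N)\le\frac{60\Lambda_AM_{all}}{\sqrt N}+\frac{28\Lambda_A\Delta}{\tau}+2M\tau.
\]
Here $\X$ and $\Y$ may have empty interior.
\end{theorem}

\begin{corollary}\label{cor:up}
If $\Delta\le\varepsilon^2/(900M\Lambda_A)$ and $\tau=\varepsilon/(8M)$, then at most $C\Lambda_A^2M^2(\sigma+\varepsilon)^2\varepsilon^{-4}$ calls are needed to obtain $\E\varepsilon_{sad}\le\varepsilon$.
\end{corollary}

\subsection{Lower bound and the optimal factor}\label{s:low}

We next show that a large $\Lambda$ is an obstacle for every method. It forces the set to have a projection of large volume in which the unit ball has small volume.

\begin{definition}[Core]\label{def:core}
A convex body $K\subset\R^m$ has a $(k,r)$-core if there are a linear map $P:\R^m\to\R^k$ and a convex body $\Theta\subset PK$ such that $\Theta$ lies in a Euclidean ball of radius $r$ and
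\[
\vol\Theta\ge(r/24)^k\vol B_2^k,\qquad \vol\conv(PB\cup B_2^k)\le2^k\vol B_2^k.
\]
\end{definition}

\begin{theorem}\label{th:geo}
For every convex body $K\subset\R^m$ and every norm, $K$ has a $(k,r)$-core with $k\le m$, $r\le48\,\mathrm{diam}\,K$ and $kr\ge c\Lambda(K)/\ln^4(2m)$. Moreover,
\[
c\,\HH(K)\le\Lambda(K)\le C\,\HH(K)\ln^4(2m).
\]
\end{theorem}

For $K=B$, the bound on $\Lambda$ is a weak form of the $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier \cite{FT,P}. Our proof applies their method to two bodies. Related inequalities between Gaussian widths, volumes and entropy appear in \cite{MP,PT}.

\begin{theorem}\label{th:low}
There is an absolute constant $c_0>0$ with the following property. If $\X$ or $\Y$ has a $(k,r)$-core, then for all $\sigma>0$ and $0<\varepsilon\le c_0Mr$,
\[
\NN(\varepsilon)\ge c\,\sigma^2\min\left\{\frac{M^2k^2r^2}{\varepsilon^4},\ \frac{k^{5/2}}{\varepsilon^2}\right\}.
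\]
\end{theorem}

The hard functions use the hidden tube of \cite{RH}. The idea of placing it on a nearly Euclidean section of a projection is from \cite{ODG}, where the set is the unit ball of the norm. Here the section must serve two different bodies. We give a complete proof, with a counting argument for the information bound.

Theorems \ref{th:up}--\ref{th:low} combine into the main result.

\begin{theorem}\label{th:main}
For all $0<\varepsilon\le\sigma$,
\[
\NN(\varepsilon)\le C\ln^8(2n)\,\frac{\sigma^2M^2\HH^2}{\varepsilon^4}.
\]
Conversely, there are $k\in\{1,\dots,n\}$ and $\varepsilon_*>0$, independent of $\sigma$, with
\[
k\ge\frac{c\,\HH}{\Omega\ln^4(2n)},\qquad \varepsilon_*\ge\frac{c\,M\HH}{k\ln^4(2n)},
\]
such that for all $\sigma>0$ and $k^{-1/4}\varepsilon_*\le\varepsilon\le\varepsilon_*$,
\[
\NN(\varepsilon)\ge\frac{c}{\ln^8(2n)}\,\frac{\sigma^2M^2\HH^2}{\varepsilon^4}.
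\]
Also $\NN(\varepsilon)\ge c\sigma^2k^2\varepsilon^{-2}$ for all $\varepsilon\le\varepsilon_*$.
\end{theorem}

\begin{corollary}\label{cor:poly}
Consider a sequence of sets and norms with $n\to\infty$, $\Omega\le1$ and $M=\sigma=1$. The following are equivalent:
\begin{enumerate}
\item for some $a>0$ we have $\NN(n^{-a})\le n^{2-a}$ for all large $n$;
\item for some $b>0$ we have $H(n^{-b})\le n^{1-b}$ for all large $n$.
\end{enumerate}
\end{corollary}

\textbf{Examples.}
Let $\X=\Y\subset\R^d$ and ignore logarithms. For the $\ell_p$ ball and the $\ell_s$ norm, $1\le p,s\le\infty$, we have $\HH\asymp d^{1+1/s-1/p}$. The upper estimate follows from $A=I$ and the lower one from comparing volumes. For the Euclidean norm and an ellipsoid with semi-axes $a_1\ge\dots\ge a_d$, we have $\HH\asymp\sum_ia_i$. Here one takes $A=\mathrm{diag}(\sqrt{a_i})$ and uses $H(a_k/e)\ge k$. For $a_i=1/i$ the best factor is therefore polylogarithmic in $d$, whereas $\Lambda_I^2\asymp d$.

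\subsection{Euclidean case}\label{s:euc}

Now let $\|\cdot\|=|\cdot|$, as in \cite{BNG}. The next two results concern accuracies that do not decrease with the dimension.

\begin{theorem}\label{th:fixed}
Let $\Omega\le1$ and $M=\sigma=1$. For all $\varepsilon,r\in(0,1]$,
\[
\NN(\varepsilon)\le\frac{C\,nH(\varepsilon/8)}{\varepsilon^4},\qquad
\NN\Big(\frac{r^2}{128}\Big)\ge\frac{(H(r)-4)_+^2}{32}.
\]
\end{theorem}

\begin{corollary}\label{cor:fixed}
For a sequence of such problems, $\NN(\varepsilon)=o(n^2)$ for every fixed $\varepsilon$ if and only if $H(r)=o(n)$ for every fixed $r$.
\end{corollary}

For $\ell_p$ balls we also obtain the dependence on $\varepsilon$.

\begin{theorem}\label{th:lp}
Let $\X=\Y$ be the unit $\ell_p$ ball of $\R^d$ with $1\le p<2$, and let $M=1$. For $d^{1/4-1/p}\le\varepsilon\le\min\{\sigma,1/64\}$,
\[
c_p\le\frac{\NN(\varepsilon)}{\sigma^2\min\{d^{1+2/q}\varepsilon^{-4},\ d\,\varepsilon^{-4/(2-p)}\}}\le C_p\ln(2d),
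\]
where $c_p,C_p>0$ depend only on $p$.
\end{theorem}

\begin{thebibliography}{99}
\bibitem{ALST} Abernethy, J., Lee, C., Sinha, A., Tewari, A.: Online linear optimization via smoothing. COLT (2014)
\bibitem{ACD} Arias-Castro, E., Cand\`es, E., Davenport, M.: On the fundamental limits of adaptive sensing. IEEE Trans. Inf. Theory 59 (2013)
\bibitem{BJLR} Bakhtiari, A., Jamieson, K., Lattimore, T., Ratliff, L.: Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531
\bibitem{BNG} Beznosikov, A., Novitskii, V., Gasnikov, A.: One-point gradient-free methods for smooth and non-smooth saddle-point problems. arXiv:2103.00321
\bibitem{DTTG} Dvinskikh, D., Tominin, V., Tominin, Y., Gasnikov, A.: Gradient-free optimization for non-smooth saddle point problems under adversarial noise. arXiv:2202.06114
\bibitem{FT} Figiel, T., Tomczak-Jaegermann, N.: Projections onto Hilbertian subspaces of Banach spaces. Israel J. Math. 33 (1979)
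\bibitem{FKM} Flaxman, A., Kalai, A., McMahan, H.B.: Online convex optimization in the bandit setting: gradient descent without a gradient. SODA (2005)
\bibitem{G17} Gasnikov, A., Krymova, E., Lagunovskaya, A., Usmanova, I., Fedorenko, F.: Stochastic online optimization. Single-point and multi-point non-linear multi-armed bandits. Convex and strongly-convex case. Autom. Remote Control 78 (2017)
\bibitem{Gr} Gross, L.: Logarithmic Sobolev inequalities. Amer. J. Math. 97 (1975)
\bibitem{L} Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y., Gasnikov, A.: Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517
\bibitem{MP} Milman, V., Pisier, G.: Gaussian processes and mixed volumes. Ann. Probab. 15 (1987)
\bibitem{NJLS} Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. 19 (2009)
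\bibitem{ODG} Obozov, M., Dvinskikh, D., Gasnikov, A.: Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284
\bibitem{PT} Pajor, A., Tomczak-Jaegermann, N.: Volume ratio and other $s$-numbers of operators related to local properties of Banach spaces. J. Funct. Anal. 87 (1989)
\bibitem{P} Pisier, G.: The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press (1989)
\bibitem{RH} Rajaraman, N., Han, Y.: The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652
\bibitem{Sc} Schneider, R.: Convex Bodies: The Brunn--Minkowski Theory, 2nd edn. Cambridge University Press (2014)
\bibitem{Sh} Shamir, O.: On the complexity of bandit and derivative-free stochastic convex optimization. COLT (2013)
\bibitem{SST} Srebro, N., Sridharan, K., Tewari, A.: On the universality of online mirror descent. NIPS (2011)
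\end{thebibliography}

\appendix

\section{General facts}

\begin{lemma}[Sudakov inequality and its dual, {\cite[Chapter 5]{P}}]\label{f:sud}
Let $t>0$. A compact set $K\subset\R^m$ is covered by $\exp(C(\E h_K(G))^2/t^2)$ translates of $tB_2^m$. The ball $B_2^m$ is covered by $\exp(C(\E\|G\|)^2/t^2)$ translates of $tB$.
\end{lemma}

\begin{lemma}[$K$-convexity, {\cite[Theorem 2.5]{P}} with John's theorem]\label{f:pis}
Let $\|\cdot\|$ be any norm on $\R^m$ and let $F:\R^m\to\R^m$ be measurable with $\|F\|\le1$. Then the matrix $S=\E[F(G)G^T]$ satisfies $\E\|SG\|\le\kappa$, where $\kappa=C\ln(2m)$.
\end{lemma}

\begin{lemma}[Volume inequalities, see \cite{P,Sc}]\label{f:vol}
Let $L\subset\R^k$ be a convex body and let $e$ be uniform on the unit sphere.
\begin{enumerate}
\item (Jensen, Urysohn) If $0\in\mathrm{int}\,L$, then $(\E\|e\|_L)^{-k}\le\vol L/\vol B_2^k\le(\E h_L(e))^k$.
\item (Rogers--Shephard) $\vol(L-L)\le4^k\vol L$.
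\item (Santal\'o) For some interior point $a$, $\vol L\cdot\vol(L-a)^\circ\le(\vol B_2^k)^2$.
\item (Volume ratio theorem) Let $L=-L\supset B_2^k$ and $\vol L\le v^k\vol B_2^k$. For every $j\le k/2$ there is a $j$-dimensional subspace $E$ with $L\cap E\subset(4\pi v)^2B_2^k$.
\end{enumerate}
\end{lemma}

Below, the transcript $\mathcal T$ consists of the random seed of the method and all answers of the oracle. Mutual information is denoted by $I$.

\begin{lemma}\label{f:inf}
\begin{enumerate}
\item (Fano) Let an event have probability at most $e^{-h}$ under the product of the laws of $X$ and $Y$. Under their joint law it has probability at most $(I(X;Y)+\ln2)/h$.
\item Let $W$ have independent $\mathcal N(0,1/d)$ entries. Suppose that a call at $z$ returns $f_W(z)$ plus $\mathcal N(0,\sigma^2)$ noise, and that each map $W\mapsto f_W(z)$ is $\beta$-Lipschitz in the Euclidean norm. After $N$ calls, $I(W;\mathcal T)\le\beta^2N/(2d\sigma^2)$.
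\end{enumerate}
\end{lemma}

\begin{proof}
The first part is the data processing inequality for the indicator of the event. For the second, let $\mathcal L$ be the likelihood. The Gaussian logarithmic Sobolev inequality \cite{Gr}, applied to each posterior, gives $I\le\frac1{2d}\E|\nabla_W\ln\mathcal L|^2$. The score equals $\sigma^{-2}\sum_t\xi_t\nabla_Wf_W(z_t)$, and its terms are martingale differences. \qed
\end{proof}

\section{Proofs for Section \ref{s:up}}

Put $w=\Phi(0)$. Since $\Z$ is a product and $G$ is symmetric, $w=\E h_\Z(A^{-T}G)=4\Lambda_A$. By Jensen's inequality, $\Phi\ge h_\Z$.

We first record two properties of $\mu$. Jensen's inequality gives $\E(1-\nu(G))_+^2\ge9/16$. The Lipschitz constant of $\nu$ is at most $\sqrt{\pi/2}\,\E\nu(G)\le1/3$. Hence the density of $\mu$ is at most twice the Gaussian density, and
\begin{equation}\label{score}
\E|s(u)-u|^2\le\tfrac{16}9\cdot\tfrac49<1.
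\end{equation}
Define the nonnegative convex function
\[
D_\theta(v)=\Phi(\theta+Tv)-\Phi(\theta)-\la\nabla\Phi(\theta),Tv\ra.
\]

\begin{lemma}\label{l:step}
If $u\sim\mu$ and $|Y(u)|\le b$, then $\E D_\theta(Y(u)s(u))\le5wb^2$ for every $\theta$.
\end{lemma}

\begin{proof}
The function $h_\Z$ is sublinear, so
\[
\E D_\theta(bG)=\E h_\Z(\theta+\sqrt{1+b^2}\,TG)-\E h_\Z(\theta+TG)\le wb^2/2.
\]
Letting $b\to0$ gives $\tr(T^T\nabla^2\Phi(\theta)T)\le w$ for all $\theta$. This matrix is positive semidefinite, so $D_\theta(v)\le w|v|^2/2$. By convexity and nonnegativity,
\begin{align*}
D_\theta(Ys)&\le\tfrac12D_\theta(2Yu)+\tfrac12D_\theta(2Y(s-u))\\
&\le\tfrac12\big(D_\theta(2bu)+D_\theta(-2bu)\big)+wb^2|s-u|^2.
\end{align*}
The first term has expectation at most $2\E D_\theta(2bG)\le4wb^2$. For the second use \eqref{score}. \qed
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:up}.}

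\textbf{Step 1 (Smoothing and bias).}
Let $\hat\varphi(z)=\E\varphi(z+\tau Au)$ and $F(z)=J\,\E\nabla\varphi(z+\tau Au)$. The function $\hat\varphi$ is convex-concave. Since $\|Au\|\le1$, we have $|\hat\varphi-\varphi|\le M\tau$. Therefore
\begin{equation}\label{gap}
\varepsilon_{sad}(\bar z_N)\le2M\tau+\max_{z\in\Z}\frac1N\sum_t\la F(z_t),z_t-z\ra.
\end{equation}
The density of $\mu$ is even, Lipschitz and compactly supported. Integration by parts gives $F(z)=\tau^{-1}T\,\E[\varphi(z+\tau Au)s(u)]$. Thus the conditional mean $\bar g_t$ of $g_t$ differs from $F(z_t)$ only through $\delta$.

For $z,z'\in\Z$ put $a=T^T(z-z')$. Then
\[
w\ge\E\max\{\la TG,z\ra,\la TG,z'\ra\}=|a|/\sqrt{2\pi}.
\]
Using the two properties of $\mu$, we obtain
\begin{equation}\label{bias}
|\la\bar g_t-F(z_t),z-z'\ra|\le\frac\Delta\tau\E|\la s(u),a\ra|\le\frac\Delta\tau\big(2\sqrt{2/\pi}+1\big)|a|\le\frac{7w\Delta}\tau.
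\end{equation}

\textbf{Step 2 (Regret).}
Write $\gamma g_t=Tv_t$, where $v_t=Y_ts(u_t)$. We have
\[
|Y_t|\le b_t:=\gamma\Big(M+\frac\Delta\tau+\frac{|\xi_t^+-\xi_t^-|}{2\tau}\Big).
\]
The variable $b_t$ is independent of $u_t$ and of the past, and $\E b_t^2\le\gamma^2M_{all}^2$. Telescoping $\Phi$ gives
\[
\gamma\max_{z\in\Z}\sum_t\la g_t,z_t-z\ra\le\Phi(\theta_{N+1})+\gamma\sum_t\la g_t,z_t\ra=w+\sum_tD_{\theta_t}(-v_t).
\]
By Lemma \ref{l:step}, the expectation is at most $w+5wN\gamma^2M_{all}^2$.

\textbf{Step 3 (Martingale part).}
As in \cite{NJLS}, we use an auxiliary sequence $\theta_t'=\gamma\sum_{i<t}(g_i-\bar g_i)$. Let $v_t'$ be a conditionally independent copy of $v_t$. By Jensen's inequality and Lemma \ref{l:step},
\begin{align*}
\E\Phi(\theta'_{t+1})-\E\Phi(\theta'_t)&\le\E D_{\theta'_t}(v_t-v_t')\\
&\le\tfrac12\E D_{\theta'_t}(2v_t)+\tfrac12\E D_{\theta'_t}(-2v_t')\le20w\gamma^2M_{all}^2.
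\end{align*}
Since $\E\la\bar g_t-g_t,z_t\ra=0$, it follows that
\[
\gamma\,\E\max_{z\in\Z}\sum_t\la\bar g_t-g_t,z_t-z\ra=\E h_\Z(\theta'_{N+1})\le w+20wN\gamma^2M_{all}^2.
\]
Add this to Step 2 and divide by $\gamma N$. The result is at most $15wM_{all}/\sqrt N$. Now \eqref{gap}, \eqref{bias} and $w=4\Lambda_A$ give the theorem. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:up}.}
If $\varepsilon\ge M\Omega$, every feasible point is a solution. The two-point estimate from Step 1 also gives $|A^{-1}(z-z')|\le\sqrt{2\pi}\,w$. With the Lipschitz constant of $\nu$, this yields $\Omega\le\pi\Lambda_A$. So in the remaining case $\varepsilon<\pi M\Lambda_A$, and $\tau M_{all}\le\sigma+\varepsilon$. Take $N=\lceil960^2\Lambda_A^2M^2(\sigma+\varepsilon)^2\varepsilon^{-4}\rceil$. The number under the ceiling exceeds one, so rounding costs only a constant factor. \qed

\section{Proofs for Section \ref{s:low}}

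\noindent\textbf{Proof of Theorem \ref{th:geo}.}
Change coordinates so that $A=I$ minimizes $\Lambda_A(K)$. Put $\ell=\E\|G\|$ and $w=\E h_K(G)$, so that $\Lambda(K)=\ell w$.

\textbf{Step 1 (Upper bound on the entropy).}
Lemma \ref{f:sud} gives $H_K(r)\le C(w^2/t^2+t^2\ell^2/r^2)$ for all $t,r>0$. Taking $t^2=wr/\ell$, we get $\HH(K)\le C\Lambda(K)$.

\textbf{Step 2 (Optimality condition).}
Consider the matrices $\E[\nabla\|G\|\,G^T]$ and $\E[\nabla h_K(G)G^T]$. Each is the Hessian at zero of the Gaussian smoothing of a convex function, so each is symmetric and positive semidefinite. By Euler's identity their traces are $\ell$ and $w$. Differentiate $\ln\Lambda_{I+tV}(K)$ at $t=0$ for all symmetric $V$. This gives
\[
S:=\ell^{-1}\E[\nabla\|G\|\,G^T]=w^{-1}\E[\nabla h_K(G)G^T].
\]
The gradient of the norm lies in the dual unit ball. For any $a\in K$, we have $\nabla h_K-a\in K-K$. Lemma \ref{f:pis} therefore gives
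\[
\E\|SG\|_*\le\kappa/\ell,\qquad \E\|SG\|_{K-K}\le\kappa/w.
\]

Let $s_1\ge\dots\ge s_m$ be the eigenvalues of $S$. Their sum is one, so $ks_k\ge1/(1+\ln m)$ for some $k$. Let $\Pi$ be the orthogonal projection onto the span $E\cong\R^k$ of the first $k$ eigenvectors. The vector $SG$ has the law of $s_k\Pi G$ plus an independent centered Gaussian vector. By Jensen's inequality, both bounds remain true for $s_k\Pi G$.

We have $\E|\Pi G|\ge\sqrt{k/2}$. So for $e$ uniform on the unit sphere of $E$,
\[
\E\|e\|_*\le\frac1\alpha,\quad \E\|e\|_{K-K}\le\frac1\beta,\qquad
\alpha=\frac{\ell s_k\sqrt{k/2}}\kappa,\quad\beta=\frac{ws_k\sqrt{k/2}}\kappa.
\]
Set $P=\alpha\Pi$ and $r=\alpha\beta$. Then
\[
kr=\frac{\Lambda(K)(ks_k)^2}{2\kappa^2}\ge\frac{c\,\Lambda(K)}{\ln^4(2m)}.
\]

\textbf{Step 3 (Volumes).}
The body $U=\conv(PB\cup B_2^k)$ has support function $\max\{\alpha\|e\|_*,1\}$, whose mean is at most $2$. Hence $\vol U\le2^k\vol B_2^k$ by Lemma \ref{f:vol}.

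Put $F=PK$ and $L=(F-F)\cap rB_2^k$. We have $\|e\|_L\le\|e\|_{K-K}/\alpha+1/r$, and the mean of the right side is at most $2/r$. Hence $\vol L\ge(r/2)^k\vol B_2^k$.

Take a maximal set $\{a_i\}\subset F$ with mutual Euclidean distances greater than $r$. The sets $a_i+L/2$ are disjoint and lie in $a_1+\frac32(F-F)$. By the Rogers--Shephard inequality there are at most $12^k\vol F/\vol L$ of them. The balls $a_i+rB_2^k$ cover $F$. So one of them meets $F$ in a body $\Theta$ of volume at least $12^{-k}\vol L$. This is a $(k,r)$-core.

\textbf{Step 4 (Lower bound on the entropy).}
A cover of $K$ by translates of $tB$ gives a cover of $\Theta$ by translates of $tU$. Comparing volumes, $H_K(t)\ge k\ln\frac r{48t}$. The choice $t=\mathrm{diam}\,K$ gives $r\le48\,\mathrm{diam}\,K$. The choice $t=r/144$ gives $\HH(K)\ge kr/144$, and hence the upper bound on $\Lambda(K)$. \qed

\medskip
The next lemma follows the volumetric proof of Milman's quotient of subspace theorem; see \cite{P}.

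\begin{lemma}\label{l:qs}
There is an absolute constant $C_1\ge1$ with the following property. Let $\X$ have a $(k,r)$-core with $k\ge16$, and let $0<\rho\le r/C_1$. Then there are a Euclidean space $E_1$, a norm $\psi\le|\cdot|$ on it, a subspace $E=\R^d\times\R^d$ with $d\ge k/16$, and an affine map $Q:\R^{n_x}\to E_1$ such that
\begin{enumerate}
\item $|v|\le C_1\psi(v)$ for $v\in E$;
\item $\psi(Qx-Qx')\le\|x-x'\|/\rho$ for all $x,x'$;
\item $Q\X$ contains $\{z\in E_1:|z|\le7\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta_0$ be the point given by the Santal\'o inequality for $\Theta$, and put $L=2r(\Theta-\theta_0)^\circ$. Then $B_2^k\subset L\subset L-L$ and $\vol(L-L)\le192^k\vol B_2^k$. The volume ratio theorem gives a subspace $E_1$ of dimension $j=\lfloor k/2\rfloor$ with $L\cap E_1\subset CB_2^k$. Let $\Pi$ be the orthogonal projection onto $E_1$. By polarity, $\Pi(\Theta-\theta_0)\supset crB_2^j$.

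The body $U=\conv(PB\cup B_2^k)$ is covered by $6^k$ Euclidean unit balls, by comparing volumes. Thus $B_2^j\subset\Pi U$ and $\vol\Pi U\le216^j\vol B_2^j$. Let $\psi$ be the gauge of $\Pi U$. A second use of the volume ratio theorem gives $E$, with $d=\lfloor j/4\rfloor$. Finally, put $Qx=\Pi(Px-\theta_0)/\rho$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:low}.}
By symmetry we may assume that $\X$ has the core. We use functions of $x$ alone, so the duality gap is the minimization error.

First suppose that $k$ is below an absolute constant. By Step 4 above, $\mathrm{diam}\,\X\ge r/48$. So there are $x_\pm\in\X$ at distance $8\varepsilon/M$. The functions $M\|x-x_\pm\|$ differ by at most $8\varepsilon$, and their sum is at least $8\varepsilon$. A method with expected error $\varepsilon$ distinguishes them with probability $3/4$. Pinsker's inequality gives $\NN(\varepsilon)\ge\sigma^2/(64\varepsilon^2)$, which suffices. From now on $k$ is large.

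\textbf{Step 1 (The functions).}
Apply Lemma \ref{l:qs}, with $\rho$ to be chosen at the end. Put $R=2C_1(32C_1+2)$, and let
\[
d^{-1/4}/R\le\eta\le1/R.
\]
Let $W\in\R^{d\times d}$ and $u\in\R^d$ have independent $\mathcal N(0,1/d)$ entries. For $z\in E_1$ define
\begin{align*}
f_1(z)&=\min_a\psi\big(z-(a,Wa)\big)-2\eta,\\
f_2(z)&=\eta\min_{v=(a,b)\in E}\Big\{\tfrac12|a|^2-\la u,a\ra+R\psi(z-v)\Big\},\\
f(z)&=\max\{f_1(z),\,f_2(z),\,2\psi(z)-16\}.
\end{align*}
The function $f$ is convex and $2$-Lipschitz in $\psi$. Hence $\varphi=\frac{M\rho}2f(Qx)$ is admissible for all $W,u$. A call to $\varphi$ is a call to $f$ with Gaussian noise of standard deviation $\sigma'=2\sigma/(M\rho)$. Suppose that the number of calls satisfies
\begin{equation}\label{budget}
N\le c_1\sigma'^2d^2/\eta^4
\end{equation}
with a small absolute constant $c_1$. We show that the expected error for $f$ exceeds $\eta/1000$.

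\textbf{Step 2 (What a query depends on).}
Let $v_0(z)=(a_0(z),b_0(z))$ be a measurably chosen point of $E$ nearest to $z$ in $\psi$. It does not depend on $W$ or $u$. We have $f_1\le\psi$ and $f_2\le\eta R\psi\le\psi$. So for $\psi(z)>16$ the value $f(z)$ is known in advance.

For $\psi(z)\le16$, the $\psi$-nearest point of any subspace of $E$ has Euclidean norm at most $32C_1$. Hence $|a_0|\le32C_1$, and $f(z)$ is $32C_1$-Lipschitz in $W$.

Call $z$ a \emph{hit} if $\psi(z)\le16$ and $f_1(z)\le16R\eta$. This property does not depend on $u$. If $z$ is not a hit, then $f(z)$ does not depend on $u$ either. If $z$ is a hit, then $\psi(z-v_0)\le C\eta$. By item 1 of Lemma \ref{l:qs}, $v_0$ is then within Euclidean distance $C\eta$ of the graph of $W$. Therefore, for an absolute constant $C_2$,
\begin{equation}\label{hit}
|Wa_0-b_0|\le C_2\eta\quad\text{for every hit, provided }\|W\|_{op}\le3.
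\end{equation}

Let $z$ be a hit and let $v=(a,b)$ attain the minimum in $f_2(z)$. Almost everywhere, $\nabla_uf(z)$ equals $0$ or $-\eta a$. Comparison with $v=0$ gives $|a|\le2|u|+C$. If $|u|\le2$, comparison with $v_0$ gives
\[
R\psi(v-v_0)-2R\psi(z-v_0)\le|a_0-u|\,|a-a_0|\le\tfrac R2\psi(v-v_0).
\]
Consequently,
\begin{equation}\label{close}
|a-a_0|\le C\eta\quad\text{for every hit, provided }|u|\le2.
\end{equation}

\textbf{Step 3 (The hits lie near a small subspace).}
Mark each query $z_t$ independently with probability $\lambda=\min\{1,d^2/N\}$. The method does not see the marks. Put $V_0=\{0\}$ and $C_3=e^4C_2$. Call $z_t$ \emph{fresh} if it is a hit and $\dist(a_0(z_t),V_{t-1})>C_3\eta$. If $z_t$ is fresh and marked, let $V_t$ be the span of $V_{t-1}$ and $a_0(z_t)$. Otherwise let $V_t=V_{t-1}$.

At most $d$ fresh queries are marked. The mark of a query is independent of whether it is fresh. So the expected number of unmarked fresh queries is at most $d(1-\lambda)/\lambda\le N/d$.

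Put $j=\lceil d/2\rceil$. Let $\mathcal E$ be the event that there are $j$ marked queries with two properties. Each has $|Wa_0-b_0|\le C_2\eta$. Each has $a_0$ at distance greater than $C_3\eta$ from the span of the preceding vectors $a_0$ in the tuple. By \eqref{hit}, $\mathcal E$ holds whenever $\dim V_N\ge j$ and $\|W\|_{op}\le3$.

Suppose for a moment that $W$ is independent of the transcript. Fix a tuple with the second property. Given the preceding products $Wa_0$, the next one is Gaussian with covariance $s^2I/d$, where $s>C_3\eta$. It falls in a prescribed ball of radius $C_2\eta$ with probability at most $(\sqrt e\,C_2/C_3)^d$. A union bound over tuples gives
\[
\mathbb P(\mathcal E)\le(\lambda N)^je^{-3.5dj}\le e^{-d^2}.
\]

Now return to the true joint law. Since $W$ and $u$ are independent, Lemma \ref{f:inf}, \eqref{budget} and $\eta^{-4}\le R^4d$ give
\[
I(W;\mathcal T)\le I(W;\mathcal T\mid u)\le\frac{CN}{d\sigma'^2}\le\frac{d^2}{100}
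\]
when $c_1$ is small. By Fano's inequality, $\mathbb P(\mathcal E)\le0.02$ for large $d$. Also $\mathbb P(\|W\|_{op}>3)\le e^{-d/2}$. Hence
\begin{equation}\label{dim}
\E\dim V_N^\perp\ge0.45\,d.
\end{equation}

\textbf{Step 4 (Little is learned outside this subspace).}
Let $\Pi_t$ be the orthogonal projection onto $V_t^\perp$. We bound $|\Pi_t\nabla_uf(z_t)|^2$ in three cases.
\begin{itemize}
\item If $|u|\le2$ and $z_t$ is marked or not fresh, it is at most $C\eta^4$ by \eqref{close}.
\item If $|u|\le2$ and $z_t$ is fresh and unmarked, it is at most $C\eta^2$.
\item If $|u|>2$, it is at most $C\eta^2|u|^2$. This case contributes at most $C\eta^2e^{-cd}$ to the expectation.
\end{itemize}
Let $\mathcal L$ be the likelihood. The score $\nabla_u\ln\mathcal L$ equals $\sigma'^{-2}\sum_t\xi_t\nabla_uf(z_t)$, where $\xi_t$ is the noise in the units of $f$. We have $\Pi_N=\Pi_N\Pi_t$, and the vectors $\xi_t\Pi_t\nabla_uf(z_t)$ are martingale differences. Using $1/d\le C\eta^2$ and \eqref{budget}, we get
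\[
\E|\Pi_N\nabla_u\ln\mathcal L|^2\le\frac1{\sigma'^2}\sum_t\E|\Pi_t\nabla_uf(z_t)|^2\le\frac{CN(\eta^4+\eta^2/d)}{\sigma'^2}\le d^2.
\]

Condition on $\mathcal T$, $W$ and the marks. This fixes $\Pi_N$ and any estimator $\hat u(\mathcal T)$. The conditional density of $u$ is proportional to $e^{-d|u|^2/2}\mathcal L$. Integration by parts, as in the van Trees inequality, gives
\[
\E\dim V_N^\perp=\E\big\la u-\hat u,\ \Pi_N(d\,u-\nabla_u\ln\mathcal L)\big\ra\le2d\,\big(\E|u-\hat u|^2\big)^{1/2}.
\]
By \eqref{dim}, every bounded estimator satisfies
\begin{equation}\label{mse}
\E|u-\hat u|^2\ge1/20.
\end{equation}

\textbf{Step 5 (From estimation to optimization).}
Suppose that $|u|\le2$ and $\|W\|_{op}\le3$. Then $(u,Wu)\in Q\X$, and at this point $f$ attains its minimum $-\eta|u|^2/2$. Let $\hat z\in Q\X$ be the output, and write its error as $\eta\zeta$. The point $v=(a,b)$ attaining $f_2(\hat z)$ satisfies
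\[
\tfrac12|a-u|^2+R\psi(\hat z-v)\le\zeta.
\]
Since $\psi(v-v_0(\hat z))\le2\psi(\hat z-v)$, we get $|a_0(\hat z)-u|\le\sqrt{2\zeta}+\zeta$.

Let $\hat u$ be the projection of $a_0(\hat z)$ onto $2B_2^d$. Then $|\hat u-u|^2\le16\zeta$ for the parameters just considered. The other parameters contribute at most $Ce^{-cd}$ to $\E|\hat u-u|^2$. So an expected error of at most $\eta/1000$ would contradict \eqref{mse}.

We have shown that $\NN(M\rho\eta/2000)>c_1\sigma'^2d^2/\eta^4$. Given $\varepsilon$, choose
\[
\rho=\min\Big\{\frac r{C_1},\ \frac{2000Rd^{1/4}\varepsilon}M\Big\},\qquad\eta=\frac{2000\varepsilon}{M\rho}.
\]
This $\eta$ is in the allowed range if $c_0\le1/(2000RC_1)$. The bound becomes $\NN(\varepsilon)\ge c\sigma^2d^2M^2\rho^2\varepsilon^{-4}$, which is the claim. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{th:main}.}
The upper bound follows from Corollary \ref{cor:up} and Theorem \ref{th:geo}.

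For the lower bound, take optimal matrices for $\X$ and $\Y$, each scaled so that $\E\|AG\|=1$. The block-diagonal matrix formed from them shows that $\Lambda\le2\Lambda(\X)+2\Lambda(\Y)$. By Theorem \ref{th:geo}, one of the two sets has a $(k,r)$-core with $r\le48\Omega$ and $kr\ge c\HH/\ln^4(2n)$. Put $\varepsilon_*=c_0Mr$ and apply Theorem \ref{th:low}. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:poly}.}
We have $H(r)=0$ for $r\ge1$ and $H(r)\le n\ln(3/r)$ for $r<1$. Suppose that item 2 holds. Splitting the supremum at $r=n^{-b}$ gives $\HH\le n^{1-b}\ln(3n^b)$. Theorem \ref{th:main} then gives item 1 with $a=b/3$.

Conversely, suppose that item 1 holds, and put $b=a/3$. If $H(n^{-b})>n^{1-b}$ for infinitely many $n$, then $\HH\ge n^{1-2b}$ for those $n$. In Theorem \ref{th:main} we get $k\ge n^{1-2b-o(1)}$ and $\varepsilon_*\ge n^{-2b-o(1)}\ge n^{-a}$. Hence $\NN(n^{-a})\ge ck^2n^{2a}\ge n^{2+2b-o(1)}$, a contradiction. \qed

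\section{Proofs for Section \ref{s:euc}}

The upper bounds use the following reduction. Let $\X'\subset\X$ and $\Y'\subset\Y$ be compact, convex and $\varepsilon/4$-dense. For $M=1$, a gap of $\varepsilon/2$ on $\X'\times\Y'$ implies a gap of $\varepsilon$ on $\Z$. Corollary \ref{cor:up} with $A=I$ gives, for $\varepsilon\le\sigma$,
\begin{equation}\label{dense}
\NN(\varepsilon)\le C\sigma^2n\big(\E h_{\X'}(G)+\E h_{\Y'}(G)\big)^2\varepsilon^{-4}.
\end{equation}

The lower bounds use, for $|\theta|\le\rho$, the convex $1$-Lipschitz functions
\[
f_\theta(x)=\sqrt{2\rho^2+|x|^2-2\la x,\theta\ra}=\sqrt{2\rho^2-|\theta|^2+|x-\theta|^2}.
\]
They satisfy
\begin{equation}\label{growth}
f_\theta(x)-f_\theta(\theta)\ge\min\{|x-\theta|^2,\rho^2\}/(4\rho).
\end{equation}
The expression under the root is at least $|x|^2/2$. So for fixed $x\ne0$, the value $f_\theta(x)$ is a decreasing $\sqrt2$-Lipschitz function of $\la x/|x|,\theta\ra$. Queries at zero carry no information and are ignored.

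\medskip\noindent\textbf{Proof of Theorem \ref{th:fixed}.}
Take an $\varepsilon/4$-net in $\Z$ with at most $e^{H(\varepsilon/8)}$ points. Let $\X'$ and $\Y'$ be the convex hulls of its two projections. Their Gaussian widths are at most $\sqrt{2H(\varepsilon/8)}$. Now \eqref{dense} gives the upper bound.

For the lower bound, note that $H(r)\le H_\X(r/2)+H_\Y(r/2)$. So we may assume that $\X$ contains at least $e^{H(r)/2}$ points with mutual distances greater than $r/2$. Translate so that $0\in\X$. Let $\theta$ be uniform on these points, and take $\rho=1$.

Let $Y_t$ be the answer to the query $x_t$ and put $e_t=x_t/|x_t|$. Let $m_t$ be the posterior mean of $\theta$ before this answer. Let $v_t\le2$ be the posterior variance of $f_\theta(x_t)$. Monotonicity and the Lipschitz property give, conditionally on the past,
\[
\big|\mathrm{Cov}(Y_t,\la e_t,m_{t+1}\ra)\big|=\big|\mathrm{Cov}(f_\theta(x_t),\la e_t,\theta\ra)\big|\ge v_t/\sqrt2.
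\]
The conditional variance of $Y_t$ is at most $3$. By the Cauchy--Schwarz inequality, $\E|m_{t+1}-m_t|^2\ge\E v_t^2/6$. The sequence $m_t$ is a martingale in the unit ball, so $\sum_t\E v_t^2\le6$. Therefore
\[
I(\theta;\mathcal T)\le\tfrac12\sum_t\E v_t\le\sqrt{2N}.
\]

If the expected error is at most $r^2/128$, then by \eqref{growth} the output is within $r/4$ of $\theta$ with probability at least $1/2$. Fano's inequality gives $I(\theta;\mathcal T)\ge H(r)/4-\ln2$. This proves the theorem, and Corollary \ref{cor:fixed} follows directly. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{th:lp}.}

\textbf{Step 1 (Upper bound).}
Put $s=\min\{d,\lceil(4/\varepsilon)^{2p/(2-p)}\rceil\}$. Let $\X'=\Y'$ be the convex hull of the $s$-sparse vectors of the ball. If $s<d$, keeping the $s$ largest coordinates moves a point by at most $s^{1/2-1/p}\le\varepsilon/4$. Also
\[
\E h_{\X'}(G)\le s^{1/q}\,\E\|G\|_\infty\le s^{1/q}\sqrt{2\ln(2d)}.
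\]
Substitute this in \eqref{dense} and use $4+\frac2q\cdot\frac{2p}{2-p}=\frac4{2-p}$.

\textbf{Step 2 (Lower bound at high accuracy).}
The set $\X$ contains the Euclidean ball of radius $r=d^{1/2-1/p}$. This is a $(d,r)$-core with $P=I$. For $rd^{-1/4}\le\varepsilon\le c_0r$, Theorem \ref{th:low} gives
\[
\NN(\varepsilon)\ge c\sigma^2d^2r^2\varepsilon^{-4}=c\sigma^2d^{1+2/q}\varepsilon^{-4}.
\]

\textbf{Step 3 (Lower bound in high dimension).}
Let $\varepsilon>c_0r$. We use a sparse prior, as in the lower bounds for adaptive sensing \cite{ACD}. Put
\[
\rho=64\varepsilon,\quad s=\min\{d,\lfloor\rho^{-2p/(2-p)}\rfloor\},\quad a=\rho/\sqrt s,\quad m=\lfloor d/s\rfloor.
\]
Then $s\ge c_p\varepsilon^{-2p/(2-p)}$. Take $s$ disjoint blocks of $m$ coordinates. Independently in each block, let $\theta$ vanish with probability $1/2$. Otherwise let it equal $\pm a$ at one coordinate of the block, with the coordinate and the sign uniform. Then $|\theta|\le\rho$ and $\|\theta\|_p\le1$.

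Let $T_j$ be the sum of $x_{t,i}^2/|x_t|^2$ over all queries $t$ and all coordinates $i$ of block $j$. Thus $\sum_jT_j\le N$. Consider the Kullback--Leibler divergence of the law of the transcript with block $j$ empty from its law with that block filled. Let $K_j$ be the average of this divergence over the filling and the other blocks. The Lipschitz property gives
\[
K_j\le\frac{a^2}{\sigma^2m}\,\E[T_j\mid\text{block $j$ is empty}]\le\frac{2a^2}{\sigma^2m}\,\E T_j.
\]
If $N\le\sigma^2ms/(16a^2)$, the average of the $K_j$ is at most $1/8$.

Call a block wrong if it contains a coordinate $\theta_i\ne0$ and the output $\hat x$ has $\hat x_i\theta_i\le0$. A transcript generated with an empty block is independent of the sign of the filling. By Pinsker's inequality, block $j$ is therefore wrong with probability at least $\frac12(\frac12-\sqrt{K_j/2})$. So the expected number of wrong blocks is at least $s/8$.

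By \eqref{growth}, the expected error is at least $a^2s/(32\rho)=2\varepsilon$. Hence
\[
\NN(\varepsilon)>\frac{\sigma^2ms}{16a^2}\ge\frac{\sigma^2ds}{32\rho^2}\ge c_p\,\sigma^2d\,\varepsilon^{-4/(2-p)}.
\]
\qed

\end{document}
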